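\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\begin{center}
{\large \bf Sharp asymptotics for the constant in a probability inequality for sums of independent symmetric Banach space valued random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Let $V_1, \ldots, V_n$ be independent symmetric random variables in a real separable Banach space. Let $\varphi$ and $\psi$ be increasing homeomorphisms of $[0,\infty)$ with $\psi/\varphi$ nondecreasing, and put $a_n = \varphi(n)$, $b_n = \psi(n)$, and $T_i = \varphi(\psi^{-1}(\|V_i\|)) V_i/\|V_i\|$. Li, Liang, and Rosalsky proved the inequality
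\[
\PP\left(\left\|\sum_{i=1}^n V_i\right\| > (t+s) b_n\right)
\leq K\, \PP\left(\left\|\sum_{i=1}^n T_i\right\| > t a_n\right) + \sum_{i=1}^n \PP(\|V_i\| > b_n)
\]
with $s = 0$ and $K = 4$. We study the least constant $K(t,s)$ that serves for all spaces, functions, and summands. Examples in $\ell_1$ and a matching upper bound show that, as $t \to \infty$, $K(t,s) \to 2$ if $s/\sqrt{t} \to 0$, that $K(t,s) \to 1$ if and only if $s/\sqrt{t} \to \infty$, and that
\[
K(t,s) = 1 + \exp\left\{-(1+o(1)) \frac{s^2}{2t}\right\} \quad \mbox{if } s/\sqrt{t} \to \infty \mbox{ and } s/t \to 0.
\]
The threshold $\sqrt{t}$ for convergence to $1$ persists for identically distributed summands. In a space of martingale type $p \in [1,2)$ it is at most $t^{1-p/2}$, and this order is attained in a space isomorphic to $\ell_p$. As an application, we compare the limit laws of the norms of the two normalized sums when the summands are asymptotically negligible.

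\vskip 0.3cm

\noindent {\bf Running Head}: The constant in a probability inequality

\section{Introduction and the main results}

Let us first fix the notation. Throughout, $(\BB, \|\cdot\|)$ is a nonzero real separable Banach space, $\{R_n;~n \geq 1\}$ is a Rademacher sequence, $W_m = R_1 + \cdots + R_m$, and $\Phi$ is the standard normal distribution function. A pair $(\varphi, \psi)$ of continuous, strictly increasing functions on $[0,\infty)$ is called {\it admissible} if
\begin{equation}\label{adm}
\varphi(0) = \psi(0) = 0, \quad \lim_{r \to \infty} \varphi(r) = \infty, \quad \mbox{and } \psi/\varphi \mbox{ is nondecreasing on } (0,\infty).
\end{equation}
Given such a pair and independent symmetric $\BB$-valued random variables $V_i$, write
\[
a_n = \varphi(n), \quad b_n = \psi(n), \quad T_i = \varphi\left(\psi^{-1}(\|V_i\|)\right) \frac{V_i}{\|V_i\|} \quad (T_i = 0 \mbox{ if } V_i = 0).
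\]
For $t > 0$ and $s \geq 0$, let $K(t,s)$ be the least $K$ such that
\begin{equation}\label{main}
\PP\left(\left\|\sum_{i=1}^n V_i\right\| > (t+s) b_n\right)
\leq K\, \PP\left(\left\|\sum_{i=1}^n T_i\right\| > t a_n\right) + \sum_{i=1}^n \PP(\|V_i\| > b_n)
\end{equation}
for every $\BB$, every admissible pair, every $n$, and all such $V_1, \ldots, V_n$.

Li, Liang, and Rosalsky (2017) proved that $K(t,0) \leq 4$ and deduced a comparison theorem for the weak law of large numbers (WLLN); see also Li and Liang (2015). Their tool is the contraction principle of Kahane (1968), which gives $K(t,0) \leq 2$ at once if the truncation is treated as part of the contraction. For Gaussian series, the contraction principle holds with constant $1$ by the inequality of Anderson (1955), and Kanter (1977) obtained comparisons with constant $1$ for log-concave summands. Bednorz and Tkocz (2018) compared sums of arbitrary independent symmetric vectors under a much weaker domination hypothesis, with constant $16/\varepsilon$ when the level is multiplied by $1+\varepsilon$, $0 < \varepsilon \leq 1$. None of these results bounds $K(t,s)$ by a number below $2$. In this paper we find how much the level has to be raised before the constant approaches $1$, and how fast it then does so.

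\begin{theorem}\label{T1}
{\bf (i)}~~Let $t > 0$, $s \geq 0$, and $m = \lfloor t+s \rfloor + 1$. Then
\begin{equation}\label{low}
\frac{1}{\PP(m + W_m \geq t)} \leq K(t,s) \leq 2.
\end{equation}
The examples giving the lower bound have $\BB = \ell_1$, power functions $\varphi$ and $\psi$, and $\|V_i\| \leq b_n$.

{\bf (ii)}~~There is an absolute constant $C$ such that, if $t > 0$, $\lambda \geq 1$, and
\begin{equation}\label{s1}
s \geq \sqrt{2 t \lambda} + C\left(t^{1/4} \lambda^{3/4} + \lambda\right),
\end{equation}
then $K(t,s) \leq 1 + 64 \lambda e^{-\lambda}$.

{\bf (iii)}~~Let $t \to \infty$ and $s = s(t) \geq 0$. Then $K(t,s) \to 2$ if $s/\sqrt{t} \to 0$, and $K(t,s) \to 1$ if and only if $s/\sqrt{t} \to \infty$. If $s/\sqrt{t} \to \infty$ and $s/t \to 0$, then
\begin{equation}\label{rate}
\log\left(K(t,s) - 1\right) \sim -\frac{s^2}{2t}.
\end{equation}
\end{theorem}

The second theorem concerns one fixed space and one fixed pair. For $\gamma > 1$, let $K_{\BB,\gamma}(t,s)$ be the least constant in \eqref{main} when the space is $\BB$, $\varphi(r) = r^a$, and $\psi(r) = r^{a\gamma}$. By scaling, it does not depend on $a > 0$. Let $K^{\rm iid}_{\BB,\gamma}(t,s)$ be the least constant when, in addition, $V_1, \ldots, V_n$ are identically distributed. Recall (see Pisier (1975)) that $\BB$ has {\it martingale type $p$ with constant $D \geq 1$} if
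\[
\EE\left\|\sum_i Z_i\right\|^p \leq D^p \sum_i \EE\|Z_i\|^p
\]
for every finite $\BB$-valued martingale difference sequence $\{Z_i\}$. For $1 \leq p \leq 2$, every space isomorphic to $\ell_p$ has martingale type $p$.

\begin{theorem}\label{T2}
Let $1 \leq p < 2$.

{\bf (i)}~~There is an absolute constant $C$ such that, if $\BB$ has martingale type $p$ with constant $D$, $t > 0$, $\lambda \geq 1$, and
\begin{equation}\label{s2}
s \geq C D \left(t^{1-p/2} \sqrt{\lambda} + \lambda\right),
\end{equation}
then \eqref{main} holds in $\BB$, for every admissible pair, with $K = 1 + 64 \lambda e^{-\lambda}$.

{\bf (ii)}~~There is a space $\BB_p$ isomorphic to $\ell_p$, with $\BB_1 = \ell_1$, such that for every $\gamma > 1$ the following holds as $t \to \infty$. If $s/t^{1-p/2} \to 0$, then $K_{\BB_p,\gamma}(t,s) \to 2$; and $K_{\BB_p,\gamma}(t,s) \to 1$ if and only if $s/t^{1-p/2} \to \infty$.

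{\bf (iii)}~~For every $\gamma > 1$, as $t \to \infty$, $K^{\rm iid}_{c_0,\gamma}(t,s) \to 1$ if and only if $s/\sqrt{t} \to \infty$.
\end{theorem}

\begin{remark}
By \eqref{low}, $K(t,s) > 1$ for all $t$ and $s$, and $\liminf_{t \to \infty} K(t, u\sqrt{t}) \geq 1/\Phi(u)$ for $u > 0$. We do not know whether $1/\Phi(u)$ is the limit. The exact exponent \eqref{rate} refers to a constant which, like the original constant $4$, is uniform over all admissible pairs. For a single pair of powers we determine only the threshold.
\end{remark}

Theorems \ref{T1} and \ref{T2} are proved in Sections 2 and 3, and Section 4 contains an application to limit laws. The examples are elementary, and most of the work goes into showing that they are asymptotically extremal. This is done by sharpening the contraction principle (Lemma \ref{mult}).

Several ideas in that argument are borrowed. Coupling one coordinate at a time, and obtaining concentration by conditioning on an event, go back to Marton (1986, 1996). Averaging drifts in order to use the convexity of entropy comes from stochastic proofs of the Pr\'ekopa--Leindler inequality (Borell (2000), Lehec (2013)). Convexity of entropy on the discrete cube was studied by Ollivier and Villani (2012) and by Gozlan, Roberto, Samson, and Tetali (2014). The passage from shifted small balls to covering numbers follows the Gaussian argument of Kuelbs and Li (1993).

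\section{Proof of Theorem \ref{T1}}

From now on $C$ is a positive absolute constant whose value may change from one occurrence to the next. On $\RR^n$, $|\cdot|$ is the Euclidean norm and $|\cdot|_p$ is the $\ell_p$ norm. Besides the chain rule, Pinsker's inequality, and the variational inequality for relative entropy, we need two known results.

\begin{lemma}\label{kahane}
{\rm (Kahane's contraction principle; Ledoux and Talagrand (1991, Theorem 4.4))}
If $x_i \in \BB$, $|\alpha_i| \leq 1$, and $t > 0$, then
$\PP(\|\sum_{i=1}^n \alpha_i R_i x_i\| > t) \leq 2 \PP(\|\sum_{i=1}^n R_i x_i\| > t)$.
\end{lemma}

\begin{lemma}\label{ams}
{\rm (Artstein, Milman, and Szarek (2004, Theorem 1))}
Let $\mathcal{N}(F,G)$ be the least number of translates of $G$ that cover $F$. There are absolute constants $c', C' > 0$ such that, for every symmetric convex body $\cT$ in a finite dimensional Euclidean space with unit ball $\mathcal{E}$ and every $\varepsilon > 0$,
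\[
\log \mathcal{N}(\cT, \varepsilon \mathcal{E}) \leq C' \log \mathcal{N}(\mathcal{E}, c' \varepsilon \cT^{\circ}),
\]
where $\cT^{\circ}$ is the polar body of $\cT$.
\end{lemma}

The following setting is used in Lemmas \ref{cond}--\ref{mult}. Fix $t > 0$, vectors $x_1, \ldots, x_n \in \BB$, and numbers $\alpha_i \in [0,1]$ such that the vectors $y_i = \alpha_i x_i$ satisfy $\|y_i\| \leq 1$. Relabel them so that $\alpha_1 \leq \cdots \leq \alpha_n$. Let $\mu$ be the uniform probability measure on $\{-1,1\}^n$, and put
\[
A = \left\{\omega \in \{-1,1\}^n:~ \left\|\sum_{i=1}^n \omega_i x_i\right\| \leq t\right\}, \quad \mu(A) = e^{-H}, \quad N(v) = \left\|\sum_{i=1}^n v_i y_i\right\|, ~ v \in \RR^n.
\]
Then $A = -A$ and $N(v) \leq |v|_1$.

Call $(\xi, d)$ a {\it controlled pair} if $\xi = (\xi_1, \ldots, \xi_n)$ is a real martingale difference sequence for a filtration $\cF_0 \subseteq \cdots \subseteq \cF_n$ of a finite probability space, each $d_i$ is $\cF_{i-1}$-measurable, and $|\xi_i| \leq d_i$. Let $\Gamma$ be the least number such that
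\[
\EE N(\xi) \leq \Gamma \left(\EE |d|^2\right)^{1/2} \quad \mbox{for every controlled pair } (\xi,d).
\]
It is finite, since $\Gamma \leq \sqrt{n}$. With Theorem \ref{T2} in mind, we also record what follows from the additional hypothesis that, for some $1 \leq p < 2$ and $D \geq 1$,
\begin{equation}\label{Mp}
\EE N(\xi)^p \leq D^p\, \EE \sum_{i=1}^n |\xi_i|^p \quad \mbox{for every controlled pair } (\xi,d).
\end{equation}
This hypothesis always holds with $p = D = 1$.

The plan is to construct a random sign vector $\rho = w + \eta$ whose entropy relative to $\mu$ is at most $H$. Here $N(w) \leq t$, and $\eta$ is a martingale difference sequence whose main part has Euclidean length at most about $\sqrt{2\lambda}$. We then show that $\Gamma$ is at most about $\sqrt{t}$. The product of these two numbers is the leading term in \eqref{s1}.

\begin{lemma}\label{cond}
Let $(\xi,d)$ be a controlled pair.

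{\bf (i)}~~Let $E \in \cF_n$ have positive probability and let $\PP' = \PP(\cdot \mid E)$. There is $\xi'$ such that $(\xi',d)$ is a controlled pair under $\PP'$ and
\[
\EE' |\xi - \xi'|_1 \leq \left(8\, \EE'|d|^2 \, \log \frac{1}{\PP(E)}\right)^{1/2}.
\]

{\bf (ii)}~~For all $L, \lambda > 0$, $\PP\big(N(\xi) > (\Gamma + \sqrt{8\lambda})\sqrt{L},~ |d|^2 \leq L\big) \leq e^{-\lambda}$.
\end{lemma}

\noindent {\it Proof}~~Let $\delta_i = \EE'(\xi_i \mid \cF_{i-1})$, and let $\Delta_i$ be the entropy of $\PP'$ relative to $\PP$ on $\cF_i$, conditionally on $\cF_{i-1}$. The chain rule gives $\EE' \sum_i \Delta_i \leq \log(1/\PP(E))$, and Pinsker's inequality gives $|\delta_i| \leq d_i \sqrt{2\Delta_i}$. Put
\[
\xi_i' = \frac{d_i(\xi_i - \delta_i)}{d_i + |\delta_i|} \quad (\xi_i' = 0 \mbox{ if } d_i = 0).
\]
Then $(\xi',d)$ is controlled under $\PP'$ and $|\xi_i - \xi_i'| \leq 2|\delta_i|$. Part (i) follows from the Cauchy--Schwarz inequality. If the event in (ii) had probability greater than $e^{-\lambda}$, then conditioning on it would give $\EE' N(\xi) \leq \Gamma \sqrt{L} + \sqrt{8L\lambda}$, contrary to its definition. ~$\Box$

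\vskip 0.3cm

We come to the construction. Suppose that $A$ is nonempty. For $\omega \in \{-1,1\}^i$, $0 \leq i \leq n$, let $Q(\omega)$ be the conditional $\mu$-probability of $A$ given that the first $i$ coordinates equal $\omega$. Then $Q(-\omega) = Q(\omega)$. When $i < n$ and $Q(\omega) > 0$, define $u(\omega) \in [-1,1]$ by
\[
Q(\omega, \pm 1) = Q(\omega)\,(1 \pm u(\omega)).
\]
The function $u$ is odd. Take independent random variables $U_1, \ldots, U_n, \zeta_1, \ldots, \zeta_n$, where $U_i$ is uniform on $[-1,1]$ and $\zeta_i$ is a random sign with mean $\alpha_i/\alpha_{i+1}$. Here $\alpha_{n+1} = 1$ and $0/0 = 0$, so that $\EE(\zeta_i \cdots \zeta_n) = \alpha_i$. Let $\cG_i = \sigma(U_j, \zeta_j;~ j \leq i)$.

Fix functions $\beta_i : [-1,1] \to [-1,1]$; three different choices will be used. Starting from the empty word $\omega^{(0)}$, and writing $\cF_i = \sigma(\rho_1, \ldots, \rho_i)$, define successively for $i = 1, \ldots, n$
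\[
u_i = u(\omega^{(i-1)}), \quad \bar{u}_i = \EE(u_i \mid \cF_{i-1}), \quad c_i = \beta_i(\bar{u}_i),
\]
\[
\chi_i = 2 I\{U_i \leq u_i\} - 1, \quad \rho_i = 2 I\{U_i \leq c_i\} - 1, \quad \omega^{(i)} = \zeta_i \cdot (\omega^{(i-1)}, \chi_i).
\]
Thus the whole word is multiplied by $\zeta_i$ at step $i$. Almost surely $Q(\omega^{(i)}) = Q(\omega^{(i-1)})(1 + u_i \chi_i) > 0$, so the construction never stops. It follows that $\omega^{(n)} \in A$ and
\begin{equation}\label{tele}
\sum_{i=1}^n \log(1 + u_i \chi_i) = H \quad \mbox{almost surely}.
\end{equation}
Finally put
\[
z_i = \EE(u_i^2 \mid \cF_{i-1})^{1/2}, \quad w_i = \EE(\chi_i \mid \cF_i), \quad \eta_i = \rho_i - w_i - (c_i - \bar{u}_i).
\]
The vectors $\bar{u}, c, z, w, \eta$ are functions of $\rho$, so they may be regarded as defined on a finite probability space. Also $|\bar{u}_i| \leq z_i$.

Let $h(x) = \frac{1+x}{2} \log(1+x) + \frac{1-x}{2}\log(1-x)$ for $|x| \leq 1$. This function is convex, and $x^2/2 \leq h(x) \leq x^2$. Since $\EE(\rho_i \mid \cF_{i-1}) = c_i$, the entropy of the law of $\rho$ relative to $\mu$ equals $\EE \sum_i h(c_i)$. Hence, for every real function $g$ on $\{-1,1\}^n$,
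\begin{equation}\label{gibbs}
\EE g(\rho) \leq \EE \sum_{i=1}^n h(c_i) + \log \int e^g \, d\mu.
\end{equation}

\begin{lemma}\label{coup}
If $A$ is nonempty, the following hold for every choice of $\beta_1, \ldots, \beta_n$.

{\bf (i)}~~$N(w) \leq t$ almost surely, and $\EE \bar{u} = 0$.

{\bf (ii)}~~$\EE \sum_i h(\bar{u}_i) \leq H$, $\EE|z|^2 \leq 2H$, and $\EE \exp(|z|^2/8) \leq e^{H/2}$.

{\bf (iii)}~~$(\eta,d)$ is a controlled pair, where $d_i = 5(|c_i| + z_i)$.
\end{lemma}

\noindent {\it Proof}~~The vector $\rho$ is a function of $U_1, \ldots, U_n$ alone. Moreover $(\rho_j)_{j > i}$ is a function of $\rho_1, \ldots, \rho_i$ and $(U_j)_{j > i}$, and the latter family is independent of $\cG_i$. Therefore
\begin{equation}\label{filter}
\EE(Y \mid \cF_n) = \EE(Y \mid \cF_i) \quad \mbox{for every integrable $\cG_i$-measurable } Y.
\end{equation}

Part {\bf (i)}. The $i$th coordinate of $\omega^{(n)}$ is $\chi_i \zeta_i \cdots \zeta_n$, and $(\zeta_i, \ldots, \zeta_n)$ is independent of $(\chi_i, \rho)$. So $\EE(\omega^{(n)}_i \mid \cF_n) = \alpha_i w_i$ by \eqref{filter}, and
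\[
\sum_{i=1}^n w_i y_i = \EE\left(\left. \sum_{i=1}^n \omega_i^{(n)} x_i \, \right| \cF_n\right).
\]
This vector has norm at most $t$ because $\omega^{(n)} \in A$. By induction on $i$, $\PP(\omega^{(i)} = \omega) = 2^{-i} e^H Q(\omega)$, which is even in $\omega$. Since $u$ is odd, $\EE \bar{u}_i = \EE u_i = 0$.

Part {\bf (ii)}. Given $\cG_{i-1}$, the sign $\chi_i$ has mean $u_i$. Taking expectations in \eqref{tele} therefore gives $\EE \sum_i h(u_i) = H$. The first two bounds follow from the convexity of $h$ and from $h(x) \geq x^2/2$. Next,
\[
\EE\left((1 + u_i\chi_i)^{-1/2} \mid \cG_{i-1}\right) = \frac{\sqrt{1+u_i} + \sqrt{1-u_i}}{2} \leq e^{-u_i^2/8}.
\]
Thus $\EE \prod_i (1+u_i\chi_i)^{-1/2} e^{u_i^2/8} \leq 1$, and \eqref{tele} turns this into $\EE \exp(\sum_i u_i^2/8) \leq e^{H/2}$. By \eqref{filter}, $|z|^2 = \EE(\sum_i u_i^2 \mid \cF_n)$, so Jensen's inequality gives the third bound.

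Part {\bf (iii)}. We have $\EE(w_i \mid \cF_{i-1}) = \bar{u}_i$, so $\eta$ is a martingale difference sequence. Since $\rho_i$ and $\chi_i$ are generated by the same $U_i$,
\begin{equation}\label{mismatch}
\EE(|\rho_i - \chi_i| \mid \cG_{i-1}) = |c_i - u_i|, \quad \mbox{and so} \quad \EE(|\rho_i - w_i| \mid \cF_{i-1}) \leq \EE(|c_i - u_i| \mid \cF_{i-1}).
\end{equation}
The last quantity is at most $|c_i| + z_i$. If $|c_i| \leq 1/2$, each value of $\rho_i$ has conditional probability at least $1/4$, and hence $|\rho_i - w_i| \leq 4(|c_i| + z_i)$. If $|c_i| > 1/2$, the same bound holds because $|\rho_i - w_i| \leq 2$. It remains to add $|c_i - \bar{u}_i| \leq |c_i| + z_i$. ~$\Box$

\vskip 0.3cm

The factor $\sqrt{2}$ in \eqref{s1} comes from the next lemma.

\begin{lemma}\label{fine}
Let $A$ be nonempty, let $\beta_i(x) = x$ for all $i$, and put $\sigma_i = (z_i^2 - \bar{u}_i^2)^{1/2}$. Let $0 < \delta \leq 1/2$. Then $|\eta_i| \leq \sigma_i/(1-\delta)$ on $\{z_i \leq \delta\}$, and for an absolute constant $C_0$,
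\[
\EE \exp\left\{\sum_{i:\, z_i \leq \delta} \left(\frac{\sigma_i^2}{2} - C_0 z_i^3\right)\right\} \leq e^H.
\]
\end{lemma}

\noindent {\it Proof}~~Here $\eta_i = \rho_i - w_i$, and $\EE(|\eta_i| \mid \cF_{i-1}) \leq \sigma_i$ by \eqref{mismatch}. Given $\cF_{i-1}$, the variable $\eta_i$ has mean zero and takes one value for each value of $\rho_i$, with probabilities $(1 \pm \bar{u}_i)/2$. Each value multiplied by its probability therefore has modulus at most $\sigma_i/2$. This proves the first assertion.

Let $G_i = \EE(\log(1 + u_i\chi_i) \mid \cF_i)$. By \eqref{tele} and \eqref{filter}, $\sum_i G_i = H$. By Jensen's inequality,
\begin{equation}\label{G1}
\EE(e^{-G_i} \mid \cF_{i-1}) \leq \EE\left((1+u_i\chi_i)^{-1} \mid \cF_{i-1}\right) \leq 1.
\end{equation}
We improve this on $\{z_i \leq 1/2\}$. Write $\log(1 + u_i\chi_i) = u_i \rho_i + r_i$, where
\[
r_i = u_i(\chi_i - \rho_i) - \big(u_i\chi_i - \log(1 + u_i\chi_i)\big).
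\]
The last bracket is nonnegative, and its mean given $\cG_{i-1}$ is $u_i^2 - h(u_i)$. Together with \eqref{mismatch} this yields
\[
\EE(|r_i| \mid \cF_{i-1}) \leq \EE\left(|u_i|\,|u_i - \bar{u}_i| + u_i^2 \mid \cF_{i-1}\right) \leq 2 z_i^2.
\]
By \eqref{filter}, $\EE(u_i\rho_i \mid \cF_i) = \bar{u}_i \rho_i$. Each value of $\rho_i$ has conditional probability at least $1/4$, so $|G_i - \bar{u}_i\rho_i| \leq 8z_i^2$. In particular $|G_i| \leq 5z_i$ and $G_i^2 \leq \bar{u}_i^2 + 48 z_i^3$. Also $\EE(G_i \mid \cF_{i-1}) = \EE(h(u_i) \mid \cF_{i-1}) \geq z_i^2/2$. Taylor's formula now gives, on $\{z_i \leq 1/2\}$,
\begin{equation}\label{G2}
\EE(e^{-G_i} \mid \cF_{i-1}) \leq 1 - \frac{z_i^2}{2} + \frac{\bar{u}_i^2}{2} + C_0 z_i^3 \leq \exp\left(-\frac{\sigma_i^2}{2} + C_0 z_i^3\right).
\end{equation}
By \eqref{G1}, \eqref{G2}, and successive conditioning,
\[
\EE \prod_{i=1}^n \exp\left\{-G_i + \left(\frac{\sigma_i^2}{2} - C_0z_i^3\right) I\{z_i \leq \delta\}\right\} \leq 1.
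\]
Since $\sum_i G_i = H$, this is the second assertion. ~$\Box$

\vskip 0.3cm

We next bound $\Gamma$. The set $A$ may have very small measure, so $\EE\|\sum_i R_i y_i\|$ need not be of order $t$. We get around this by proving an inequality in which $\Gamma$ occurs on both sides. Let
\[
\cT = \{f \in \RR^n:~ \langle f, v\rangle \leq N(v) \mbox{ for all } v \in \RR^n\}.
\]
This is a compact symmetric convex set, and $N(v) = \max_{f \in \cT} \langle f, v \rangle$.

\begin{lemma}\label{cover}
If $\Lambda \geq \max\{H,1\}$, then $\cT$ can be covered by at most $e^{C\Lambda}$ Euclidean balls of radius
\[
\varepsilon = C\left(t/\sqrt{\Lambda} + \sqrt{\Lambda} + \Gamma\right).
\]
\end{lemma}

\noindent {\it Proof}~~Fix $v \in \RR^n$ with $|v|^2 \leq \Lambda$, and let $\beta_i(x)$ be the point of $[-1,1]$ nearest to $x + v_i$. Since $(|x| - 1)_+ \leq x^2$,
\[
|c_i| \leq z_i + |v_i| \quad \mbox{and} \quad |c_i - \bar{u}_i - v_i| \leq (z_i + |v_i|)^2.
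\]
By Lemma \ref{coup} (ii), $\EE \sum_i (z_i + |v_i|)^2 \leq 6\Lambda$. As $\rho - v = w + (c - \bar{u} - v) + \eta$, Lemma \ref{coup} (i) and (iii) give
\[
\EE N(\rho - v) \leq r/2, \quad \mbox{where } r = 2\left(t + 6\Lambda + 25\, \Gamma \sqrt{\Lambda}\right).
\]
Let $F_v = \{\omega \in \{-1,1\}^n:~ N(\omega - v) \leq r\}$. Then $\PP(\rho \in F_v) \geq 1/2$ and $\EE \sum_i h(c_i) \leq 6\Lambda$. Taking $g = \log(1/\mu(F_v))\, I_{F_v}$ in \eqref{gibbs}, we get $\frac{1}{2}\log(1/\mu(F_v)) \leq 6\Lambda + \log 2$. Hence $\mu(F_v) \geq e^{-14\Lambda}$.

The sets $F_v$ and $F_{v'}$ are disjoint when $N(v - v') > 2r$. So a maximal family of points in the Euclidean ball of radius $\sqrt{\Lambda}$ with mutual $N$-distances greater than $2r$ has at most $e^{14\Lambda}$ members. The Euclidean unit ball is therefore covered by at most $e^{14\Lambda}$ translates of $\{N \leq 2r/\sqrt{\Lambda}\}$. Orthogonal projection onto the linear span of $\cT$ does not change $N$, so the same is true within that span. There $\cT$ is a symmetric convex body with polar $\{N \leq 1\}$ (the case $\cT = \{0\}$ being trivial), and Lemma \ref{ams} applies. ~$\Box$

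\begin{lemma}\label{gamma}
If $\lambda \geq \max\{H, 1\}$, then
\begin{equation}\label{gam1}
\Gamma \leq \sqrt{t} + C\left((t\lambda)^{1/4} + \sqrt{\lambda}\right).
\end{equation}
If \eqref{Mp} holds as well, then
\begin{equation}\label{gam2}
\Gamma \leq CD\left(t^{1-p/2} + \sqrt{\lambda}\right).
\end{equation}
\end{lemma}

\noindent {\it Proof}~~Let $k \geq \lambda$ and $\Lambda \geq \lambda$ be real numbers, and let $\varepsilon$ be as in Lemma \ref{cover}.

{\it Step 1.} Let $\xi$ be a martingale difference sequence with $|\xi_i| \leq 1$ on a finite probability space. Let $f$ be a random element of $\cT$ on the same space such that $|f - f_0| \leq \varepsilon$ almost surely for a nonrandom $f_0$. We claim that
\begin{equation}\label{step1}
\EE \langle f, \xi \rangle \leq t + (5\Gamma + \varepsilon)\sqrt{2\lambda}.
\end{equation}
Adjoin signs $\rho_1, \ldots, \rho_n$ which, conditionally on the original space, are independent with means $\xi_1, \ldots, \xi_n$. Then $\EE\langle f, \xi\rangle = \EE \langle f, \rho \rangle$. For every nonempty set $J$ of indices, $\EE \prod_{i \in J} \rho_i = \EE \prod_{i \in J} \xi_i = 0$, so $\rho$ has law $\mu$. The construction with $\beta_i \equiv 0$ also produces a vector with law $\mu$, and it decomposes that vector as $w - \bar{u} + \eta$, each term being a function of the vector. Apply these three functions to the present $\rho$. By Lemma \ref{coup},
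\[
\langle f, w\rangle \leq t, \quad \EE\langle f, \eta \rangle \leq \EE N(\eta) \leq 5\Gamma\sqrt{2\lambda}, \quad |\EE \langle f, \bar{u} \rangle| = |\EE \langle f - f_0, \bar{u}\rangle| \leq \varepsilon \sqrt{2\lambda},
\]
which proves \eqref{step1}.

{\it Step 2.} Let $(\xi,d)$ be a controlled pair with $d_i \leq 1$ for all $i$ and $\EE|d|^2 \leq k$. Choose $f \in \cT$, as a function of $\xi$, with $\langle f, \xi\rangle = N(\xi)$. By Lemma \ref{cover} the probability space splits, up to a null set, into events $E_1, \ldots, E_M \in \cF_n$ of positive probability, with $M \leq e^{C\Lambda}$, on each of which $f$ stays in one ball of radius $\varepsilon$. Condition on $E_j$ and apply \eqref{step1} to the sequence $\xi'$ of Lemma \ref{cond} (i). This gives
\[
\EE(N(\xi) \mid E_j) \leq t + (5\Gamma + \varepsilon)\sqrt{2\lambda} + \left(8\, \EE(|d|^2 \mid E_j) \log\frac{1}{\PP(E_j)}\right)^{1/2}.
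\]
Average over $j$, using the Cauchy--Schwarz inequality and $\sum_j \PP(E_j) \log(1/\PP(E_j)) \leq \log M$. Since $k \geq \lambda$, we obtain, with an absolute constant $C_1 \geq 1$,
\[
\EE N(\xi) \leq t + C_1\left(\Gamma\sqrt{\lambda} + t\sqrt{\lambda/\Lambda} + \sqrt{k\Lambda}\right).
\]

{\it Step 3.} Let $(\xi,d)$ be any controlled pair with $\EE|d|^2 = k$. Step 2 applies to the sequence $\xi_i/\max\{1,d_i\}$. The remaining part of $\xi$ is a martingale difference sequence whose $i$th term is bounded by $(d_i - 1)_+$. Now $(x-1)_+ \leq x^2/4$ and $(x-1)_+^p \leq x^2$. So the expected $N$-seminorm of the remaining part is at most $k/4$, and under \eqref{Mp} it is also at most $Dk^{1/p}$. By homogeneity and the definition of $\Gamma$, whenever \eqref{Mp} holds,
\begin{equation}\label{boot}
\Gamma \sqrt{k} \leq t + \min\left\{k/4,~ Dk^{1/p}\right\} + C_1\left(\Gamma\sqrt{\lambda} + t\sqrt{\lambda/\Lambda} + \sqrt{k\Lambda}\right).
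\end{equation}

Take $\Lambda = \lambda$ and $k = t^p + 4C_1^2\lambda$. Then $C_1\Gamma\sqrt{\lambda} \leq \Gamma\sqrt{k}/2$, and since $\Gamma$ is finite,
\[
\Gamma \leq 2(1 + C_1)\, t/\sqrt{k} + 2Dk^{1/p - 1/2} + 2C_1\sqrt{\lambda}.
\]
As $t/\sqrt{k} \leq t^{1-p/2}$ and $k^{1/p-1/2} \leq t^{1-p/2} + 2C_1\sqrt{\lambda}$, this proves \eqref{gam2}.

The case $p = D = 1$ shows that $\Gamma \leq C(\sqrt{t} + \sqrt{\lambda})$ with no additional hypothesis, which gives \eqref{gam1} when $\lambda > t$. When $\lambda \leq t$, insert the resulting bound $\Gamma \leq C\sqrt{t}$ into the right side of \eqref{boot}, and take $k = 4t$ and $\Lambda = \sqrt{t\lambda}$. We get
\[
2\sqrt{t}\, \Gamma \leq 2t + C\left(\sqrt{t\lambda} + t^{3/4}\lambda^{1/4}\right),
\]
which is \eqref{gam1}. ~$\Box$

\vskip 0.3cm

In the next two lemmas, the constants in \eqref{s1} and \eqref{s2} are taken sufficiently large, and
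\[
P_0 = \PP\left(\left\|\sum_{i=1}^n R_i x_i\right\| > t\right), \quad P_1 = \PP\left(\left\|\sum_{i=1}^n \alpha_i R_i x_i\right\| > t+s\right).
\]

\begin{lemma}\label{add}
Let $\lambda \geq 1$. If \eqref{s1} holds, or if \eqref{Mp} and \eqref{s2} hold, then $P_1 \leq P_0 + 4\lambda e^{-\lambda}$.
\end{lemma}

\noindent {\it Proof}~~If $\mu(A) < e^{-\lambda}$, the right side exceeds $1$. So assume that $H \leq \lambda$, and use the construction with $\beta_i(x) = x$, for which $\rho = w + \eta$. Let $0 < \delta \leq 1/2$. By Lemma \ref{coup} (ii), Lemma \ref{fine}, and Markov's inequality, outside an event of probability at most $2e^{H-\lambda}$ we have
\begin{equation}\label{good}
|z|^2 \leq 8\lambda \quad \mbox{and} \quad \sum_{i:\, z_i \leq \delta} \sigma_i^2 \leq 2\lambda + 2C_0\delta|z|^2 \leq 2\lambda(1 + 8C_0\delta).
\end{equation}
Put $\eta_i' = \eta_i I\{z_i \leq \delta\}$ and $d_i = \sigma_i I\{z_i \leq \delta\}/(1-\delta)$. By Lemma \ref{fine}, $(\eta',d)$ is a controlled pair. By Lemma \ref{coup} (iii), $|\eta_i| \leq 10z_i$. Thus \eqref{good} implies
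\[
|d|^2 \leq L := \frac{2\lambda(1 + 8C_0\delta)}{(1-\delta)^2} \quad \mbox{and} \quad |\eta - \eta'|_1 \leq \frac{10|z|^2}{\delta} \leq \frac{80\lambda}{\delta}.
\]
By Lemma \ref{cond} (ii) and Lemma \ref{coup} (i), outside an event of probability at most $3e^{H-\lambda}$,
\begin{equation}\label{Nrho}
N(\rho) \leq t + (1 + C\delta)\sqrt{2\lambda}\left(\Gamma + \sqrt{8\lambda}\right) + 80\lambda/\delta.
\end{equation}
In the first case take $\delta = \frac{1}{2}\min\{1, (\lambda/t)^{1/4}\}$. Then $\delta\sqrt{t\lambda} \leq t^{1/4}\lambda^{3/4}$ and $\lambda/\delta \leq 2(t^{1/4}\lambda^{3/4} + \lambda)$, so \eqref{gam1} and \eqref{s1} show that the right side of \eqref{Nrho} is at most $t+s$. In the second case the same follows from \eqref{gam2} and \eqref{s2} with $\delta = 1/2$.

Let $F = \{\omega \in \{-1,1\}^n:~ N(\omega) \leq t+s\}$ and $\theta = \PP(\rho \notin F)$, so that $\theta \leq 3e^{H-\lambda}$. Apply \eqref{gibbs} with $g = -\lambda I_{F^c}$. Since $\EE\sum_i h(\bar{u}_i) \leq H$,
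\[
\mu(F) + e^{-\lambda} \geq e^{-H - \lambda\theta} \geq e^{-H}(1 - \lambda\theta) \geq \mu(A) - 3\lambda e^{-\lambda}.
\]
As $\mu(F) = 1 - P_1$ and $\mu(A) = 1 - P_0$, the lemma follows. ~$\Box$

\vskip 0.3cm

Because Lemma \ref{add} does not involve the dimension, its additive error can be made multiplicative.

\begin{lemma}\label{mult}
Let $\lambda \geq 1$. If \eqref{s1} holds, or if $\BB$ has martingale type $p \in [1,2)$ with constant $D$ and \eqref{s2} holds, then $P_1 \leq (1 + 64\lambda e^{-\lambda}) P_0$.
\end{lemma}

\noindent {\it Proof}~~Put $\varepsilon = 4\lambda e^{-\lambda}$. If $\varepsilon > 1/4$, the assertion follows from Lemma \ref{kahane}, so let $\varepsilon \leq 1/4$. Give $\BB^M$ the maximum norm, and consider the $nM$ vectors obtained by placing $x_i$ in the $j$th coordinate, each with its multiplier $\alpha_i$. In the second case this family satisfies \eqref{Mp} in any ordering, because a subsequence of a martingale difference sequence is again one and hence
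\[
\EE \max_{j \leq M} \left\|\sum_i \xi_{ij} y_i\right\|^p \leq \sum_{j \leq M} \EE\left\|\sum_i \xi_{ij} y_i\right\|^p \leq D^p\, \EE\sum_{i,j} |\xi_{ij}|^p.
\]
In both cases Lemma \ref{add} and independence give
\[
(1 - P_1)^M \geq (1 - P_0)^M - \varepsilon, \quad M \geq 1.
\]
If $P_0 = 0$, letting $M \to \infty$ shows that $P_1 = 0$. If $P_0 \geq 1/4$, then $M = 1$ gives $P_1 \leq (1 + 4\varepsilon)P_0$. Otherwise take $M = \lfloor 1/(2P_0) \rfloor$, so that $M \geq 1/(4P_0)$ and $(1-P_0)^M \geq 1/2$. Then
\[
(1 - P_1)^M \geq (1-P_0)^M(1 - 2\varepsilon) \geq (1-P_0)^M e^{-4\varepsilon},
\]
and consequently $P_1 \leq P_0 + 4\varepsilon/M \leq (1 + 16\varepsilon)P_0$. ~$\Box$

\vskip 0.3cm

All our examples are built in the same way. Let $\varphi(r) = r^a$ and $\psi(r) = r^{a\gamma}$ with $\gamma > 1$, let $X_1, \ldots, X_n$ be independent and symmetric with $\|X_i\| \leq 1$, and set
\begin{equation}\label{recipe}
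V_i = b_n \|X_i\|^{\gamma - 1} X_i.
\end{equation}
Then $T_i = a_n X_i$, and the last sum in \eqref{main} vanishes.

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{T1}}~~We begin with the upper bounds in {\bf (i)} and {\bf (ii)}. Put
\[
x_i = T_i/a_n, \quad y_i = V_i I\{\|V_i\| \leq b_n\}/b_n.
\]
If $r_i = \psi^{-1}(\|V_i\|)$ lies in $(0,n]$, then $y_i = \alpha_i x_i$ with
\[
\alpha_i = \frac{\varphi(n)}{\psi(n)} \cdot \frac{\psi(r_i)}{\varphi(r_i)} \in [0,1]
\]
by \eqref{adm}, as observed by Li, Liang, and Rosalsky (2017). Otherwise $y_i = \alpha_i x_i$ with $\alpha_i = 0$. The pair $(x_i, y_i)$ is an odd function of $V_i$. So if $\{R_i\}$ is independent of $\{V_i\}$, the families $\{(x_i,y_i)\}$ and $\{(R_ix_i, R_iy_i)\}$ have the same law. Moreover
\[
\PP\left(\left\|\sum_{i=1}^n V_i\right\| > (t+s)b_n\right) \leq \PP\left(\left\|\sum_{i=1}^n y_i\right\| > t+s\right) + \PP\left(\max_{i \leq n}\|V_i\| > b_n\right).
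\]
Applied conditionally on $\{V_i\}$, Lemma \ref{kahane} now gives $K(t,s) \leq 2$, and Lemma \ref{mult} gives Part {\bf (ii)}.

For the lower bound in {\bf (i)}, let $\{e_j\}$ be the unit vector basis of $\ell_1$, let $0 < \kappa < 1$ and $n = 2m$, and use \eqref{recipe} with
\begin{equation}\label{ex}
X_j = R_j e_j, \quad X_{m+j} = \kappa R_{m+j} e_j, \quad j = 1, \ldots, m.
\end{equation}
We have $|R_j + \kappa R_{m+j}| = 1 + \kappa R_jR_{m+j}$. So with $W = \sum_{j=1}^m R_jR_{m+j}$, which has the law of $W_m$,
\[
\frac{1}{a_n}\left\|\sum_{i=1}^n T_i\right\| = m + \kappa W, \quad \frac{1}{b_n}\left\|\sum_{i=1}^n V_i\right\| = m + \kappa^{\gamma} W \geq m(1 - \kappa^{\gamma}).
\]
The last number exceeds $t+s$ when $\gamma$ is large. Hence $K(t,s)\, \PP(m + \kappa W > t) \geq 1$. Since $t < m$, the events $\{m + \kappa W > t\}$ decrease to $\{m + W \geq t\}$ as $\kappa \uparrow 1$, and \eqref{low} follows.

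Part {\bf (iii)}. Note that $s < m - t \leq s+1$. If $s/\sqrt{t} \to u < \infty$ along a sequence, then \eqref{low} and the central limit theorem give $\liminf K(t,s) \geq 1/\Phi(u)$ along that sequence. This lower bound always exceeds $1$, and it equals $2$ when $u = 0$. If $s/\sqrt{t} \to \infty$, then for each fixed $\lambda$ condition \eqref{s1} eventually holds, so $K(t,s) \to 1$.

Suppose finally that $s/\sqrt{t} \to \infty$ and $s/t \to 0$. The moderate deviation principle (Dembo and Zeitouni (1998, Theorem 3.7.1)) states that $\log \PP(W_m < -y) \sim -y^2/(2m)$ when $y/\sqrt{m} \to \infty$ and $y/m \to 0$. Since $m \sim t$, \eqref{low} yields
\[
K(t,s) - 1 \geq \PP(W_m < -s-1) = \exp\left\{-(1+o(1))\frac{s^2}{2t}\right\}.
\]
In the other direction, fix $0 < \varepsilon < 1$ and let $\lambda = (1-\varepsilon)s^2/(2t)$. Then $\lambda \to \infty$ and $\lambda/t \to 0$, so $t^{1/4}\lambda^{3/4} + \lambda = o(\sqrt{t\lambda})$ and \eqref{s1} eventually holds. By Part (ii), $\log(K(t,s) - 1) \leq -(1+o(1))\lambda$. Letting $\varepsilon \downarrow 0$ proves \eqref{rate}. ~$\Box$

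\section{Proof of Theorem \ref{T2}}

Part {\bf (i)} is obtained from the second case of Lemma \ref{mult} by the conditioning argument just given.

All the constants in Parts (ii) and (iii) are at most $2$ by Theorem \ref{T1}. They are at least $1$, as one sees by taking $X_i = R_i x$ with $\|x\| = 1$ in \eqref{recipe} and letting $n \to \infty$. The two assertions of convergence to $1$ therefore follow from Part (i), which applies to $c_0$ with $p = 1$. It remains to give the examples.

\vskip 0.2cm

Part {\bf (ii)}. Let $\mathbf{E}_m$ be $\RR^m$ with the norm
\[
\|v\| = \max\left\{|v|_p/3, ~ m^{1/p-1}|v|_1\right\},
\]
and let $\BB_p$ be the $\ell_p$-sum of the spaces $\mathbf{E}_m$, $m \geq 1$. Since $|v|_p/3 \leq \|v\| \leq |v|_p$, the space $\BB_p$ is isomorphic to $\ell_p$, and clearly $\BB_1 = \ell_1$. Put $q = 1$ if $p = 1$ and $q = 3$ if $p > 1$. For large $m$ the vectors $qe_j$ have norm one in $\mathbf{E}_m$.

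Use \eqref{recipe} and \eqref{ex} with $qe_j$ in place of $e_j$ and with $0 < \kappa \leq 1/2$. If all coordinates of $v$ have modulus in $[1/2, 3/2]$, then $|v|_p/3 \leq m^{1/p}/2 \leq m^{1/p-1}|v|_1$. Hence, with $\tau_m = qm^{1/p - 1/2}$,
\[
\frac{1}{a_n}\left\|\sum_{i=1}^n T_i\right\| = qm^{1/p} + \kappa \tau_m \frac{W}{\sqrt{m}}, \quad
\frac{1}{b_n}\left\|\sum_{i=1}^n V_i\right\| = qm^{1/p} + \kappa^{\gamma}\tau_m \frac{W}{\sqrt{m}}.
\]
Fix $x > 0$ and let $m = m(t)$ be the least positive integer with $qm^{1/p} - x\tau_m \geq t$. The increments in $m$ of the left side are $o(\tau_m)$. So as $t \to \infty$,
\[
t = qm^{1/p} - (x + o(1))\tau_m \quad \mbox{and} \quad t^{1-p/2} \leq \tau_m.
\]
If $s/t^{1-p/2} \to u < \infty$ along a sequence, the central limit theorem gives, along that sequence,
\[
\liminf K_{\BB_p,\gamma}(t,s) \geq \frac{\Phi((x-u)/\kappa^{\gamma})}{\Phi(x/\kappa)}.
\]
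For $\kappa = 1/2$ and large $x$ the ratio exceeds $1$. If $u = 0$, take $x = \kappa^{(1+\gamma)/2}$ and let $\kappa \downarrow 0$. The ratio then tends to $2$.

\vskip 0.2cm

Part {\bf (iii)}. Fix $t$, $s$, and $x > 0$. Let $m = \lfloor t+s \rfloor + 1$ and $\nu = (m + x\sqrt{m})/2$. For $n \geq \max\{m^2, 2\nu\}$, let the norm of $v \in \RR^n$ be the sum of the $m$ largest of the numbers $|v_j|$. This norm is the maximum of finitely many linear functionals, so the space embeds isometrically in $c_0$. The vector $\mathbf{1} = (1, \ldots, 1)$ has norm $m$.

Let $X_1, \ldots, X_n$ be independent with the following common law. With probability $2\nu/n$, $X_i$ is drawn uniformly from $\{\pm e_1, \ldots, \pm e_n\}$, and otherwise it is drawn uniformly from $\{\pm \mathbf{1}/\sqrt{n}\}$. Define $V_i$ by \eqref{recipe}. Write $Z$ for the sum of the $X_i$ of the first kind and $Y\mathbf{1}$ for the sum of the others. Then
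\[
\frac{1}{a_n}\sum_{i=1}^n T_i = Z + Y\mathbf{1}, \quad \frac{1}{b_n}\sum_{i=1}^n V_i = Z + \left(\frac{m}{\sqrt{n}}\right)^{\gamma-1} Y \mathbf{1}.
\]
Let $J_+$ and $J_-$ count the summands of the form $+e_j$ and $-e_j$. As $n \to \infty$, $(J_+, J_-, Y)$ converges in law to a triple of independent variables, of which the first two, $\Pi_+$ and $\Pi_-$, are Poisson with mean $\nu$ and the third is standard normal. With probability tending to $1$, no index $j$ is drawn twice.

On that event $\|Z\| = \min\{J_+ + J_-, m\}$. If in addition $0 \leq Y \leq 1/2$, then $J_+$ coordinates of $Z + Y\mathbf{1}$ equal $1+Y$ and the others have modulus at most $1-Y$, so
\[
\|Z + Y\mathbf{1}\| \leq m + Y(2J_+ - m).
\]
This is at most $t$ when $1/4 < Y < 1/2$ and $2J_+ \leq m - 4(s+1)$. Put $\pi_0 = \Phi(1/2) - \Phi(1/4)$. Since $m > t+s$, letting $n \to \infty$ in \eqref{main} gives
\[
K^{\rm iid}_{c_0,\gamma}(t,s) \geq \frac{\PP(\Pi_+ + \Pi_- \geq m)}{1 - \pi_0\, \PP(2\Pi_+ \leq m - 4(s+1))}.
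\]
Now suppose that $t \to \infty$ and $s/\sqrt{t} \to u < \infty$ along a sequence. Both $\Pi_+ + \Pi_-$ and $2\Pi_+$ have mean $m + x\sqrt{m}$, and their variances are asymptotic to $m$ and $2m$ respectively. By the central limit theorem,
\[
\liminf K^{\rm iid}_{c_0,\gamma}(t,s) \geq \frac{1 - \Phi(-x)}{1 - \pi_0\, \Phi\left(-(x + 4u)/\sqrt{2}\right)}.
\]
As $x \to \infty$, $\log \Phi(-x) \sim -x^2/2$ while $\log\Phi(-(x+4u)/\sqrt{2}) \sim -x^2/4$. So the ratio exceeds $1$ for large $x$. ~$\Box$

\section{An application}

Any finite constant in \eqref{main} is enough to transfer convergence to zero from one sum to the other, and this is how the comparison theorem for the WLLN is obtained. A constant close to $1$ allows other limits to be compared as well. No tightness of the $\BB$-valued sums is assumed below.

\begin{theorem}\label{T3}
{\rm (Comparison theorem for limit laws of norms).}
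Let $(\varphi,\psi)$ be admissible, and let $\{V_n;~n \geq 1\}$ be independent symmetric $\BB$-valued random variables such that
\begin{equation}\label{negl}
\max_{i \leq n} \|V_i\|/b_n \rightarrow_{\PP} 0.
\end{equation}
Then for all $\tau > 0$ and $\varepsilon > 0$,
\begin{equation}\label{asym}
\limsup_{n \to \infty}\left[\PP\left(\left\|\sum_{i=1}^n V_i\right\| > (\tau + \varepsilon)b_n\right) - \PP\left(\left\|\sum_{i=1}^n T_i\right\| > \tau a_n\right)\right] \leq 0.
\end{equation}
In particular, if $\|\sum_{i=1}^n V_i\|/b_n$ and $\|\sum_{i=1}^n T_i\|/a_n$ converge in law to $Y$ and $Z$ respectively, then $\PP(Y > \tau) \leq \PP(Z > \tau)$ for every $\tau \geq 0$.
\end{theorem}

\noindent {\it Proof}~~Fix $\lambda \geq 1$, and choose $0 < \delta \leq 1$ so small that $t = \tau/\delta$ and $s = \varepsilon/\delta$ satisfy \eqref{s1}. As in the proof of Theorem \ref{T1}, Lemma \ref{mult} applies conditionally to
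\[
x_i = \frac{T_i}{\delta a_n} \quad \mbox{and} \quad y_i = \frac{V_i I\{\|V_i\| \leq \delta b_n\}}{\delta b_n}.
\]
It shows that the difference in \eqref{asym} is at most $64\lambda e^{-\lambda} + \PP(\max_{i \leq n}\|V_i\| > \delta b_n)$. Letting $n \to \infty$ and then $\lambda \to \infty$, we obtain \eqref{asym} from \eqref{negl}.

If the limits in law exist, \eqref{asym} and the portmanteau theorem give $\PP(Y > \tau + 2\varepsilon) \leq \PP(Z \geq \tau + \varepsilon)$ for $\tau \geq 0$ and $\varepsilon > 0$. Now let $\varepsilon \downarrow 0$. ~$\Box$

\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} {\bf 6}:170-176.

\item Artstein, S., Milman, V., and Szarek, S. J. 2004. Duality of metric entropy. {\it Ann. of Math.} {\bf 159}:1313-1328.

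\item Bednorz, W., and Tkocz, T. 2018. Stochastic dominance and weak concentration for sums of independent symmetric random vectors. arXiv:1802.06954.

\item Borell, C. 2000. Diffusion equations and geometric inequalities. {\it Potential Anal.} {\bf 12}:49-71.

\item Dembo, A., and Zeitouni, O. 1998. {\it Large Deviations Techniques and Applications, 2nd ed.} Springer-Verlag, New York.

\item Gozlan, N., Roberto, C., Samson, P.-M., and Tetali, P. 2014. Displacement convexity of entropy and related inequalities on graphs. {\it Probab. Theory Related Fields} {\bf 160}:47-94.

\item Kahane, J.-P. 1968. {\it Some Random Series of Functions.} Heath, Lexington.

\item Kanter, M. 1977. Unimodality and dominance for symmetric random vectors. {\it Trans. Amer. Math. Soc.} {\bf 229}:65-85.

\item Kuelbs, J., and Li, W. V. 1993. Metric entropy and the small ball problem for Gaussian measures. {\it J. Funct. Anal.} {\bf 116}:133-157.

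\item Ledoux, M., and Talagrand, M. 1991. {\it Probability in Banach Spaces: Isoperimetry and Processes.} Springer-Verlag, Berlin.

\item Lehec, J. 2013. Representation formula for the entropy and functional inequalities. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 49}:885-899.

\item Li, D., and Liang, H.-Y. 2015. A comparison theorem for the law of large numbers in Banach spaces. arXiv:1506.07596.

\item Li, D., Liang, H.-Y., and Rosalsky, A. 2017. A probability inequality for sums of independent Banach space valued random variables. arXiv:1703.07868.

\item Marton, K. 1986. A simple proof of the blowing-up lemma. {\it IEEE Trans. Inform. Theory} {\bf 32}:445-446.

\item Marton, K. 1996. A measure concentration inequality for contracting Markov chains. {\it Geom. Funct. Anal.} {\bf 6}:556-571.

\item Ollivier, Y., and Villani, C. 2012. A curved Brunn--Minkowski inequality on the discrete hypercube, or: what is the Ricci curvature of the discrete hypercube? {\it SIAM J. Discrete Math.} {\bf 26}:983-996.

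\item Pisier, G. 1975. Martingales with values in uniformly convex spaces. {\it Israel J. Math.} {\bf 20}:326-350.

\end{enumerate}

\end{document}
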